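# Annealed Sketches for Clustering: Exact Kernel $k$-Means in Polynomial Time for Fixed $k$, Given a Constant Sketch Dimension or Risk Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk bound $\tilde{\mathcal O}(\sqrt{k/n})$ for kernel $k$-means concerns a global minimizer, which is NP-hard to find in general, even for $k=2$. We show that, for kernels bounded by one, a noisy Lloyd iteration with restarts finds the exact minimizer with high probability in $n^{\mathcal O(k\min\{D,1/\gamma\})}$ arithmetic operations. Here $D$ is the least squared Hilbert–Schmidt norm of a linear sketch that contracts no pairwise distance, and $\gamma$ is the drop in optimal empirical risk from $k-1$ to $k$ centroids.

For the Gaussian kernel in $\mathbb R^d$, with bandwidth at least the radius of the data, the time is $n^{\mathcal O(kd)}$. This is the classical bound for ordinary $k$-means, although the feature space is infinite-dimensional. For any bounded kernel, fixed $k$ and fixed distribution, the time is polynomial with high probability, with an exponent depending on the distribution. Under the randomized Exponential Time Hypothesis, both exponents are optimal up to a constant factor when they are large, for $d\ge2k$ and $\gamma\le1/(10k)$ respectively. This holds even for learners that only need excess risk $\mathcal O(n^{-1/4})$.

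## 1 Introduction

Kernel $k$-means maps data into a Hilbert space and seeks $k$ centroids with the least mean squared distance to the data. Its statistical behavior is well understood. The empirical minimizer has excess risk $\mathcal O(k/\sqrt n)$ (Biau et al., 2008), and in fact $\tilde{\mathcal O}(\sqrt{k/n})$ (Liu, 2021). This nearly matches the lower bound of Bartlett et al. (1998). A recent preprint settles the logarithmic factors (arXiv:2612.45100).

On the computational side, Calandriello & Rosasco (2018), Liu (2021) and Yin et al. (2022) aim to keep this rate at a low cost by using Nyström approximations or randomized sketches. In these works, the speed and the rate belong to different procedures. Theorem 2 of Yin et al. concerns a global minimizer of the sketched problem, while their running time counts Lloyd iterations. Their Theorem 3 concerns an efficient solver, but only bounds its risk in terms of a multiple of the optimal risk. It does not imply that the excess risk vanishes.

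The known solvers do not close this gap. In $\mathbb R^d$, Inaba et al. (1994) solve $k$-means exactly in time $n^{\mathcal O(kd)}$ by listing Voronoi partitions. For the Gaussian kernel, every partition of distinct inputs is a Voronoi partition in feature space. Approximation schemes take time $2^{\tilde{\mathcal O}(k/\varepsilon)}$ (Feldman et al., 2007), and we need $\varepsilon\approx\sqrt{k/n}$. In general, $2$-means is NP-hard (Aloise et al., 2009), and the dependence on $k/\varepsilon$ is nearly optimal under exponential-time hypotheses (Cohen-Addad et al., 2026; Karthik & Minzer, 2026). A gap between the optimal costs for $k-1$ and $k$ centroids is known to help approximation (Ostrovsky et al., 2006; Awasthi et al., 2010), but those schemes are still exponential in $1/\varepsilon$.

We show that, for fixed $k$, the exact minimizer can be found in polynomial time in two broad cases.

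1. **A coarse sketch exists.** If some $m$-dimensional orthogonal projection keeps a constant fraction of every pairwise distance, the time is $n^{\mathcal O(km)}$. This covers every distribution on a fixed compact subset of $\mathbb R^d$, for a fixed Gaussian kernel, rational quadratic kernel, or Matérn kernel of smoothness greater than one.
2. **The last centroid is useful.** If the $k$-th centroid lowers the optimal risk by $\gamma$, the time is $n^{\mathcal O(k/\gamma)}$ for every kernel bounded by one. The clusters may overlap, and the optimum need not be unique.

We also prove matching conditional lower bounds. To our knowledge, no polynomial bound was known in either case, whether for exact minimization or for reaching the statistical rate.

The algorithm perturbs the centroids by Gaussian noise, reassigns the points with prescribed cluster sizes, and halves the variance. Noisy centroids with cooling are a classical heuristic (Zeger et al., 1992), as is size-constrained assignment (Bradley et al., 2000). Our contribution is the analysis. Global optimality limits how far isotropic noise can move the solution, however many dimensions the noise has. A change of measure then shows that each halving costs only a constant factor, on average, in success probability.

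Section 2 gives the background and Section 3 the algorithm and examples. Section 4 states the guarantees and the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation

Let $\mathcal S=\{\mathbf x_i\}_{i=1}^n$ be drawn i.i.d. from $\mu$, with empirical distribution $\mu_n$. The kernel is $\kappa(\mathbf x,\mathbf x')=\langle\Phi_{\mathbf x},\Phi_{\mathbf x'}\rangle$ for a feature map into a separable Hilbert space $\mathcal H$. Throughout, $\|\Phi_{\mathbf x}\|\le1$ and $2\le k\le n$. Write $\Phi_i=\Phi_{\mathbf x_i}$ and let $\mathcal H_n$ be their span. Factoring the kernel matrix gives coordinates in $\mathcal H_n$.

Upper bounds count operations on real numbers, including kernel evaluations, square roots and Gaussian draws. Implied constants are absolute unless stated otherwise.

### 2.2 Kernel $k$-Means

For centroids $\mathbf C=[\mathbf c_1,\dots,\mathbf c_k]$, put

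$$W(\mathbf C,\mu)=\mathbb E_{\mathbf x\sim\mu}\min_j\|\Phi_{\mathbf x}-\mathbf c_j\|^2,\qquad W_k^*(\mu)=\inf_{\mathbf C\in\mathcal H^k}W(\mathbf C,\mu).$$

The excess risk of an estimator is $\mathcal E(\hat{\mathbf C})=\mathbb E\,W(\hat{\mathbf C},\mu)-W_k^*(\mu)$. A labeling $\sigma:[n]\to[k]$ with nonempty clusters has cluster means $\mathbf m_j(\sigma)$. It is *optimal* if $\sum_i\|\Phi_i-\mathbf m_{\sigma(i)}(\sigma)\|^2=nW^*_k(\mu_n)$. Its means then form an empirical risk minimizer $\mathbf C_n$.

### 2.3 The Existing Excess Risk Bounds

**Theorem 1.** *(a) (Liu, 2021)* $\mathcal E(\mathbf C_n)=\mathcal O(\sqrt{k/n}\,\log^2n)$.

*(b) (Biau et al., 2008, with the bounded differences inequality) With probability at least $1-1/n$, all $k$-tuples $\mathbf C$ in the unit ball satisfy* $|W(\mathbf C,\mu_n)-W(\mathbf C,\mu)|=\mathcal O((k+\sqrt{\log n})/\sqrt n)$.

## 3 The Proposed Algorithm

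### 3.1 Framework of Annealed Sketches

---

**Algorithm 1** Annealed Sketches Kernel $k$-Means (one run)

**Input:** $\Phi_1,\dots,\Phi_n$ and $k$. **Output:** a labeling.

1. Choose positive integers $n_1,\dots,n_k$ with sum $n$, uniformly at random.
2. Choose $\hat{\mathbf c}_1,\dots,\hat{\mathbf c}_k$ independently and uniformly among the $\Phi_i$.
3. Set $\tau_0=\sum_i\min_j\|\Phi_i-\hat{\mathbf c}_j\|^2$ and $T=\lceil\log_2(160n^5)\rceil$.
4. For $t=1,\dots,T$, with $\tau_t=2^{-t}\tau_0$:
   - Draw independent standard Gaussian vectors $\mathbf g_j$ in $\mathcal H_n$, and set $\mathbf y_j=\hat{\mathbf c}_j+\sqrt{\tau_t/n_j}\,\mathbf g_j$.
   - Among labelings with cluster sizes $n_1,\dots,n_k$, find $\sigma_t$ minimizing $\sum_i\|\Phi_i-\mathbf y_{\sigma(i)}\|^2$ to within $\tau_t$, by any fixed rule.
   - Set $\hat{\mathbf c}_j=\mathbf m_j(\sigma_t)$ for all $j$.
5. Return $\sigma_T$.

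---

The assignment step is a transportation problem, so one run takes $n^{\mathcal O(1)}$ time. The full algorithm makes independent runs and keeps the labeling of least cost. If there are at most $k$ distinct feature vectors, it simply returns them.

Because the sizes are fixed, the large terms $\|\mathbf g_j\|^2$ contribute equally to all labelings. The noise therefore enters only through the $k\times n$ Gaussian sketch $(\langle\mathbf g_j,\Phi_i\rangle)_{j,i}$.

Two quantities control the number of runs.

**Definition 1.** The *sketch dimension* of the sample is

$$D(\mathcal S)=\inf\big\{\|\mathbf R\|_{\rm HS}^2:\ \|\mathbf R(\Phi_i-\Phi_{i'})\|\ge\|\Phi_i-\Phi_{i'}\|\ \text{ for all } i,i'\big\},$$

where $\mathbf R$ ranges over linear maps into Euclidean spaces. The *risk gap* is $\gamma(\mu)=W_{k-1}^*(\mu)-W_k^*(\mu)$.

The first is a one-sided version of the semidefinite program of Hegde et al. (2015). We always have $D(\mathcal S)\le\dim\mathcal H_n\le n$. If projecting on the span of $m$ Nyström landmarks keeps a fraction $\rho$ of every squared distance, then $D(\mathcal S)\le m/\rho$. The map $\mathbf R$ is used only in the analysis.

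### 3.2 Examples

**Example 1: The Gaussian Kernel.** Let $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2h^2)$, and let the inputs lie in a ball of radius $rh$ in $\mathbb R^d$. Then

$$D(\mathcal S)\le2e^{r^2}(d+r^2).\tag{1}$$

To see this, take $h=1$ and center the ball at zero. In the Taylor feature map, the first $d+1$ coordinates of $\Phi_{\mathbf x}$ are $(a,a\mathbf x)$, where $a=e^{-\|\mathbf x\|^2/2}$. The identity $a(\mathbf x-\mathbf x')=(a\mathbf x-a'\mathbf x')-(a-a')\mathbf x'$ gives

$$\|\Phi_{\mathbf x}-\Phi_{\mathbf x'}\|^2\le\|\mathbf x-\mathbf x'\|^2\le2e^{r^2}\big(r^2(a-a')^2+\|a\mathbf x-a'\mathbf x'\|^2\big).$$

So we may take $\mathbf R=\sqrt2e^{r^2/2}\,{\rm diag}(r,\mathbf I_d)$ on these coordinates. For $r\le1$ this gives $D(\mathcal S)\le11d$.

**Example 2: Smooth Translation-Invariant Kernels.** Let $\mathcal X\subset\mathbb R^d$ be compact and $\kappa(\mathbf x,\mathbf x')=\int\cos\langle\omega,\mathbf x-\mathbf x'\rangle\,\Lambda(d\omega)$. Suppose the probability measure $\Lambda$ has a density and a finite second moment. This includes rational quadratic kernels and Matérn kernels of smoothness greater than one. Then $D(\mathcal S)$ is bounded by a constant depending only on $\kappa$ and $\mathcal X$.

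Indeed, the map $\mathbf x\mapsto e^{\mathrm i\langle\cdot,\mathbf x\rangle}\in L^2(\Lambda)$ is injective and continuously differentiable, with injective derivative. Every sequence of unit secants $(\Phi_{\mathbf x}-\Phi_{\mathbf x'})/\|\Phi_{\mathbf x}-\Phi_{\mathbf x'}\|$ thus has a subsequence converging to a unit secant or a unit tangent. Hence the secants have a finite $1/2$-net, of size $m$, say. Projection on its span keeps at least $3/4$ of every squared distance, so $D(\mathcal S)\le4m/3$.

**Example 3: Arbitrary Bounded Kernels.** We have $\gamma(\mu)>0$ whenever the support of $\Phi_{\mathbf x}$ has at least $k$ points. Take $k$ support points $\mathbf z_j$ at mutual distance at least $6\rho>0$. Any $k-1$ centroids leave some $\mathbf z_j$ at distance at least $3\rho$ from all of them. Adding that point as a centroid lowers the risk by at least $3\rho^2\min_j\mathbb P(\|\Phi_{\mathbf x}-\mathbf z_j\|\le\rho)>0$.

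## 4 Theoretical Analysis

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal S$ be any dataset with $\|\Phi_i\|\le1$ and more than $k$ distinct feature vectors, and let $\sigma^*$ be any optimal labeling. One run of Algorithm 1 returns $\sigma^*$ with probability at least*

$$n^{-Ck\min\{D(\mathcal S),\,1/\gamma(\mu_n)\}}.$$

**Theorem 3.** *Suppose $\|\Phi_{\mathbf x}\|\le1$. In each case below, repeating Algorithm 1 yields centroids $\hat{\mathbf C}$ that minimize the empirical risk with probability at least $1-1/n$, and*

$$\mathcal E(\hat{\mathbf C})=\tilde{\mathcal O}\big(\sqrt{k/n}\big).$$

*(a) Given a bound $D\ge\max\{1,D(\mathcal S)\}$, the time is $n^{\mathcal O(kD)}$. In particular, it is $n^{\mathcal O(kd)}$ for the Gaussian kernel and every distribution on a ball in $\mathbb R^d$ whose radius is at most the bandwidth.*

*(b) Suppose $\gamma(\mu)>0$ and $n\ge C'(k^2+\log n)/\gamma(\mu)^2$, for an absolute constant $C'$. Then the time is $n^{\mathcal O(k/\gamma(\mu))}$ with probability at least $1-1/n$. The algorithm need not know $\gamma(\mu)$.*

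**Remark 1.** The approach of Yin et al. (2022) asks for a sketch with distortion $1+n^{-1/2}$, because the distortion enters the excess risk. Here a sketch with constant distortion suffices for the exact optimum. Distortion affects only the running time.

**Remark 2.** For a target excess risk $\varepsilon\le1/2$, part (a) can be run on $\tilde{\mathcal O}(k/\varepsilon^2)$ samples and takes time $(k/\varepsilon)^{\mathcal O(kD)}$. Table 1 compares the costs of reaching the statistical rate.

**Remark 3.** Theorem 2 applies to each optimal labeling separately. Hence there are at most $n^{Ck\min\{D(\mathcal S),1/\gamma(\mu_n)\}}$ of them.

Table 1: Total time, including optimization, to guarantee excess risk $\tilde{\mathcal O}(\sqrt{k/n})$.

| Approach | Setting | Time |
|---|---|---|
| Nyström (Liu, 2021), then Inaba et al. (1994) | bounded kernel | $n^{\tilde{\mathcal O}(k\sqrt{nk})}$ |
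| Feldman et al. (2007) | bounded kernel | $2^{\tilde{\mathcal O}(\sqrt{nk})}$ |
| Truncated Taylor features, then Inaba et al. (1994) | Gaussian, $r\le1$, fixed $d$ | $n^{\mathcal O_d(k\log^dn)}$ |
| **This paper** | Gaussian, $r\le1$ | $n^{\mathcal O(kd)}$ |
| **This paper** | bounded kernel, gap $\gamma$, large $n$ | $n^{\mathcal O(k/\gamma)}$ w.h.p. |

### 4.1 Further Results: The Exponents Are Optimal

The randomized Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm with time $\mathcal O(2^{\delta\nu})$. A *learner* below is a randomized Turing machine that reads $n$ samples of finite precision. It outputs $k$ centroids as linear combinations of feature vectors.

**Theorem 4.** *Assume the randomized ETH. There are absolute constants $c,q_0>0$ such that the following holds for all fixed $m\ge k\ge2$ with $km\ge q_0$. No learner with time $\mathcal O_{k,m}(n^{ckm})$ has excess risk $\mathcal O_{k,m}(n^{-1/4})$ uniformly over either of these classes:*

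*(a) all distributions on the unit ball of $\mathbb R^{k+m}$, with the Gaussian kernel of bandwidth one;*

*(b) all distributions on that ball with $\gamma(\mu)\ge1/(10m)$, with the linear kernel.*

Thus the exponent has order $kd$ for $d\ge2k$, and order $k/\gamma$ for $\gamma\le1/(10k)$. The latter restriction is mild: deleting the centroid with the lightest cell shows that $\gamma\le4/k$ always.

Hardness of exact Euclidean $k$-means is also studied by Cohen-Addad et al. (2026) and in arXiv:2612.26377. We give a separate reduction because we need bounded data, a prescribed gap and inverse-polynomial accuracy together.

## 5 Conclusions

For fixed $k$, exact kernel $k$-means takes polynomial time when the sketch dimension is bounded or the risk gap is bounded below. In these cases a single algorithm has both polynomial running time and excess risk $\tilde{\mathcal O}(\sqrt{k/n})$. The constants in our exponents are large, and we have run no experiments. For the Laplace kernel, our bound is polynomial for each fixed distribution. We do not know whether one exponent works for all distributions on a compact domain.

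## A Notations and Preliminaries

In Appendices A–C the dataset is fixed and ${\rm OPT}=nW_k^*(\mu_n)>0$. Fix an optimal labeling $\sigma^*$, with clusters $\mathcal C_j$, sizes $n_j$ and means $\mathbf c_j$. Let $\Sigma$ be the set of labelings with these sizes. Define

$$\Delta_{jl}=\|\mathbf c_j-\mathbf c_l\|,\qquad s(i,l)=\|\Phi_i-\mathbf c_l\|^2-\|\Phi_i-\mathbf c_{\sigma^*(i)}\|^2\ge0.$$

For $\sigma\in\Sigma$, put

$$s(\sigma)=\sum_is(i,\sigma(i)),\qquad e(\sigma)=\sum_jn_j\|\mathbf m_j(\sigma)-\mathbf c_j\|^2.$$

The cost of $\sigma$ with its own means is ${\rm OPT}+s(\sigma)-e(\sigma)$. Global optimality therefore gives

$$e(\sigma)\le s(\sigma).\tag{2}$$

For independent standard Gaussian vectors $\mathbf g_j$ in $\mathcal H_n$, define

$$N_\tau(\sigma)=2\sum_j\sqrt{\tau n_j}\,\langle\mathbf g_j,\mathbf m_j(\sigma)-\mathbf c_j\rangle,\qquad V(\tau)=\mathbb E\max_{\sigma\in\Sigma}\big[N_\tau(\sigma)-s(\sigma)\big].$$

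We use one standard fact about the Kullback–Leibler divergence. Data processing gives ${\rm KL}(P\|Q)\ge P(A)\ln(1/Q(A))-\ln2$ for every event $A$. Hence

$$P(A)\ge\tfrac12\quad\Longrightarrow\quad Q(A)\ge\tfrac14e^{-2{\rm KL}(P\|Q)}.\tag{3}$$

## B Main Lemmas

The first lemma is a Sudakov–Fernique inequality for assignments. It needs a comparison only between pairs of points, whereas the classical inequality would need one between all pairs of labelings. It combines Gaussian interpolation (see Chatterjee, 2005) with the substitutes property of assignments, which goes back to Shapley (1962).

**Lemma 1.** *Given numbers $b_{ij}$, define, for $z_1,\dots,z_k\in\mathbb R^n$,*

$$F(z_1,\dots,z_k)=\max_{\sigma\in\Sigma}\sum_i\big(z_{\sigma(i)}(i)+b_{i\sigma(i)}\big).$$

*Let $Z_1,\dots,Z_k,Z'_1,\dots,Z'_k$ be independent centered Gaussian vectors with*

$$\mathbb E(Z_j(i)-Z_j(i'))^2\le\mathbb E(Z'_j(i)-Z'_j(i'))^2\quad\text{for all }i,i',j.$$

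*Then $\mathbb EF(Z_1,\dots,Z_k)\le\mathbb EF(Z'_1,\dots,Z'_k)$.*

*Proof.* By independence we may replace one argument at a time. So fix $z_2,\dots,z_k$ and let $f(z)=F(z,z_2,\dots,z_k)$. Integrality and duality for the transportation problem give

$$f(z)=\min_{w_2,\dots,w_k}\Big\{\sum_i\max\Big(z(i)+b_{i1},\ \max_{j\ge2}\big(w_j+z_j(i)+b_{ij}\big)\Big)-\sum_{j\ge2}n_jw_j\Big\}.$$

The first dual variable has been set to zero, which is allowed because $\sum_jn_j=n$.

A maximum $h$ of shifted coordinates satisfies $h(u\vee u')=\max(h(u),h(u'))$ and $h(u\wedge u')\le\min(h(u),h(u'))$. So the expression in braces is submodular in $(z,w)$. Applying this to minimizers for $z$ and $z'$ gives

$$f(z\vee z')+f(z\wedge z')\le f(z)+f(z').$$

Also, $f$ is Lipschitz and $f(z+a\mathbf 1)=f(z)+n_1a$.

Mollification preserves these properties and approximates $f$ uniformly. We may thus assume that $f$ is smooth with a bounded Hessian. That Hessian has nonpositive off-diagonal entries and zero row sums. Let $B={\rm Cov}(Z'_1)-{\rm Cov}(Z_1)$ and $Y_u=\sqrt u\,Z'_1+\sqrt{1-u}\,Z_1$. Gaussian integration by parts gives

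$$\begin{aligned}\frac{d}{du}\mathbb Ef(Y_u)&=\frac12\sum_{i,i'}B_{ii'}\,\mathbb E\,\partial_{ii'}f(Y_u)\\&=-\frac14\sum_{i\ne i'}(B_{ii}+B_{i'i'}-2B_{ii'})\,\mathbb E\,\partial_{ii'}f(Y_u)\ge0.\qquad\square\end{aligned}$$

**Lemma 2.** $V(\tau)\le kD(\mathcal S)\,\tau$.

*Proof.* Let $\mathbf R$ be feasible in Definition 1, and let $\mathbf g'_j$ be independent standard Gaussian vectors in its target space. Apply Lemma 1 with $b_{ij}=-s(i,j)$ and

$$Z_j(i)=2\sqrt{\tau/n_j}\,\langle\mathbf g_j,\Phi_i\rangle,\qquad Z'_j(i)=2\sqrt{\tau/n_j}\,\langle\mathbf g'_j,\mathbf R\Phi_i\rangle.$$

Subtracting the noise of $\sigma^*$, which has mean zero, changes neither expectation. Thus

$$V(\tau)\le\mathbb E\max_{\sigma\in\Sigma}\Big[2\sum_j\sqrt{\tau n_j}\,\langle\mathbf R^{T}\mathbf g'_j,\mathbf m_j(\sigma)-\mathbf c_j\rangle-s(\sigma)\Big].$$

The bracket is at most $\tau\sum_j\|\mathbf R^T\mathbf g'_j\|^2+e(\sigma)-s(\sigma)$. By (2), $V(\tau)\le\tau k\|\mathbf R\|_{\rm HS}^2$. $\square$

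The next lemma says that an optimal clustering has few points near its boundaries. Inequalities of the kind in part (b) appear in Levrard (2018).

**Lemma 3.** *Let $j\ne l$, $\Delta=\Delta_{jl}$ and $m=\min(n_j,n_l)$.*

*(a) $n_j\Delta^2\ge n\gamma(\mu_n)\ge{\rm OPT}/n$.*

*(b) For $0\le u\le\Delta^2/8$, at most $8mu/\Delta^2$ points $i\in\mathcal C_j$ have $s(i,l)\le u$.*

*(c) Every $\sigma\in\Sigma$ other than $\sigma^*$ has $s(\sigma)\ge{\rm OPT}/(8n^3)$.*

*Proof.* (a) Assigning all of $\mathcal C_j$ to $\mathbf c_l$ removes a centroid and adds exactly $n_j\Delta^2$ to the cost. This is the first inequality. In an optimal solution with $k-1$ centroids, some point costs at least ${\rm OPT}/n$. Adding it as a centroid gives the second.

(b) Suppose there are $a\ge1$ such points, with mean $\mathbf b$. The function

$$\mathbf v\mapsto\|\mathbf v-\mathbf c_l\|^2-\|\mathbf v-\mathbf c_j\|^2=\Delta^2-2\langle\mathbf v-\mathbf c_j,\mathbf c_l-\mathbf c_j\rangle$$

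is affine, so its value at $\mathbf b$ lies in $[0,u]$. Hence $\|\mathbf b-\mathbf c_l\|\ge\Delta/2$ and $\|\mathbf b-\mathbf c_j\|\ge7\Delta/16$. In particular, $a<n_j$.

Move these points to cluster $l$ and recompute both means. The cost cannot decrease, so

$$au\ge\frac{a^2\|\mathbf b-\mathbf c_l\|^2}{n_l+a}+\frac{a^2\|\mathbf b-\mathbf c_j\|^2}{n_j-a}.$$

The first term gives $a\Delta^2\le4un_l+a\Delta^2/2$, so $a\le8un_l/\Delta^2$. The second gives $a\le(256/49)un_j/\Delta^2$.

(c) By (b), every $i\in\mathcal C_j$ has $s(i,l)\ge\Delta^2/(8n)$. By (a), $\Delta^2\ge{\rm OPT}/n^2$. $\square$

**Lemma 4.** *If $\theta_t=2^{-t}\theta_0$ with $\theta_0>0$, then*

$$\sum_{t=1}^T\frac{V(\theta_t)}{\theta_t}\le\frac{k}{\gamma(\mu_n)}\big(16T+440(1+\ln n)\big).$$

*Proof.* For $\sigma\in\Sigma$, let $A_{jl}$ be the set of points it moves from cluster $j$ to cluster $l$. Then

$$N_\tau(\sigma)-s(\sigma)=\sum_{j\ne l}\sum_{i\in A_{jl}}\big(Y_{il}-s(i,l)\big),$$

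where $Y_{il}=2\sqrt\tau\,\langle\mathbf g_l/\sqrt{n_l}-\mathbf g_j/\sqrt{n_j},\Phi_i\rangle$ for $i\in\mathcal C_j$.

We bound each ordered pair $(j,l)$ separately, with $\Delta$ and $m$ as in Lemma 3. Note that $|A_{jl}|\le m$. Put $v=\sqrt{8\tau/m}$. The variables $Y_{il}/v$ are centered Gaussians of variance at most one, and their joint law does not depend on $\tau$.

Call $i\in\mathcal C_j$ *near* if $s(i,l)\le\Delta^2/8$. For every $u\ge0$, at most $8mu/\Delta^2$ near points have $s(i,l)\le u$. With $g\sim\mathcal N(0,1)$, their contribution to $V(\tau)$ is therefore at most

$$\sum_{i\text{ near}}\mathbb E\big(Y_{il}-s(i,l)\big)_+\le\int_0^\infty\frac{8mu}{\Delta^2}\,\mathbb P(vg>u)\,du=\frac{2mv^2}{\Delta^2}=\frac{16\tau}{\Delta^2}.$$

For the remaining points, let $M=\max(0,\max_{i\in\mathcal C_j}Y_{il}/v)$. A union bound gives $\mathbb EM^2\le2+2\ln n$. These points contribute at most $\mathbb E[mvM\,\mathbb I\{vM>\Delta^2/8\}]$. After division by $\tau=mv^2/8$, this is

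$$\mathbb E\Big[\frac{8M}{v}\,\mathbb I\Big\{\frac1v<\frac{8M}{\Delta^2}\Big\}\Big].$$

As $\tau$ runs through the $\theta_t$, the values $1/v$ form a geometric sequence of ratio $\sqrt2$. Summing inside the expectation gives at most

$$\frac{64\,\mathbb EM^2}{(1-2^{-1/2})\Delta^2}\le\frac{440(1+\ln n)}{\Delta^2}.$$

Finally, Lemma 3(a) gives $\sum_{j\ne l}\Delta_{jl}^{-2}\le k/\gamma(\mu_n)$. $\square$

## C Proof of Theorem 2

*Initialization.* With probability at least $n^{-2k}$, step 1 picks the sizes of $\sigma^*$, and step 2 picks as each $\hat{\mathbf c}_j$ a point of $\mathcal C_j$ closest to $\mathbf c_j$. Condition on one such outcome. Then

$$e_0:=\sum_jn_j\|\hat{\mathbf c}_j-\mathbf c_j\|^2\le{\rm OPT},\qquad{\rm OPT}\le\tau_0\le2\,{\rm OPT}.$$

*An auxiliary law.* Let $Q$ be the joint law of the vectors $\mathbf y_j$ over all $T$ rounds. Let $P$ be the law obtained by instead drawing

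$$\mathbf y_j=\mathbf c_j+\sqrt{\tau_t/n_j}\,\mathbf g_j$$

independently in each round. Under both laws, $\sigma_t$ is the same function of the vectors of round $t$.

Under $P$, the assignment cost of $\sigma\in\Sigma$ exceeds that of $\sigma^*$ by $s(\sigma)-N_{\tau_t}(\sigma)$. So $s(\sigma_t)\le N_{\tau_t}(\sigma_t)+\tau_t$. Doubling this inequality and using $2N_\tau=N_{4\tau}$ gives

$$s(\sigma_t)\le N_{4\tau_t}(\sigma_t)-s(\sigma_t)+2\tau_t.$$

Together with (2),

$$\mathbb E_Pe(\sigma_t)\le\mathbb E_Ps(\sigma_t)\le V(4\tau_t)+2\tau_t.\tag{4}$$

*Success under $P$.* Lemma 2 and $D(\mathcal S)\le n$ give $\mathbb E_Ps(\sigma_T)\le5n^2\tau_T$. By Lemma 3(c) and Markov's inequality,

$$P(\sigma_T\ne\sigma^*)\le\frac{40n^5\tau_T}{\rm OPT}\le\frac{80n^5}{2^T}\le\frac12.$$

*Changing the law.* Given the past, the two laws of round $t$ are Gaussian with the same covariance. For $t\ge2$ their means are $(\mathbf c_j)_j$ and $(\mathbf m_j(\sigma_{t-1}))_j$. Their divergence is therefore $e(\sigma_{t-1})/(2\tau_t)=e(\sigma_{t-1})/\tau_{t-1}$. For $t=1$ it is $e_0/\tau_0\le1$. The chain rule and (4) give

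$${\rm KL}(P\|Q)\le1+2T+4\sum_{t=1}^T\frac{V(4\tau_t)}{4\tau_t}.$$

By Lemmas 2 and 4, this is $\mathcal O(k\min\{D(\mathcal S),1/\gamma(\mu_n)\}\log n)$. Here we use that both terms in the minimum are at least one. Apply (3) to the event $\{\sigma_T=\sigma^*\}$ and multiply by $n^{-2k}$. $\square$

## D Proof of Theorem 3

We may assume that there are more than $k$ distinct feature vectors. Given $B\ge\min\{D(\mathcal S),1/\gamma(\mu_n)\}$, make $\lceil n^{CkB}\ln n\rceil$ runs. By Theorem 2, the best run is optimal with probability at least $1-1/n$. Its centroids always lie in the unit ball, so a failure adds at most $4/n$ to the expected risk. Theorem 1(a) gives the risk bound.

For (a), take $B=D$, and use (1) for the Gaussian kernel.

For (b), we find $B$ by doubling. For an integer $b\ge1$ and $j\in\{k-1,k\}$, let $U_j$ be the least empirical risk of $j$ centroids that are each an average of $b$ sample points, with repetition allowed. Enumeration computes it in time $n^{\mathcal O(kb)}$. Averaging $b$ random points from each optimal cluster, as in Inaba et al. (1994), shows that

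$$W_j^*(\mu_n)\le U_j\le(1+1/b)W_j^*(\mu_n)\le W_j^*(\mu_n)+1/b.$$

So $U_{k-1}-U_k$ is within $1/b$ of $\gamma(\mu_n)$. Try $b=1,2,4,\dots$, and let $B$ be the first value with $U_{k-1}-U_k\ge2/b$. Then $1/\gamma(\mu_n)\le B\le6/\gamma(\mu_n)$, and the total time is $n^{\mathcal O(k/\gamma(\mu_n))}$. For the stated $n$, Theorem 1(b) gives $\gamma(\mu_n)\ge\gamma(\mu)/2$ with probability at least $1-1/n$. $\square$

## E Proof of Theorem 4

Under the randomized ETH there is $c_0>0$ such that, for every sufficiently large fixed $q$, $q$-Clique on $N$ vertices has no bounded-error algorithm with time $\mathcal O_q(N^{c_0q})$. This is the standard argument of Chen et al. (2006). By sparsification (Impagliazzo et al., 2001), 3-coloring on $\nu$ vertices needs time $2^{\Omega(\nu)}$. Listing the colorings of $q$ blocks reduces it to $q$-Clique with $N\le q3^{\lceil\nu/q\rceil}$.

Let $q=(k-1)m$ and fix a graph on $N$ vertices, with $N$ large. Implied constants below depend only on $k$ and $m$. We build a distribution whose risk is flat, to leading order, in $q$ directions, and we encode the graph in small bumps along them. Encoding cliques by bumps at sums of Sidon labels follows Froese et al. (2025).

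**Step 1: The distribution.** Let

$$\Theta=\{0\}\cup\{\pm\mathbf e_p\}\cup\{\pm\mathbf e_p\pm\mathbf e_r:p<r\}\subset\mathbb R^m.$$

Then $|\Theta|=2m^2+1$, $\sum\theta=0$ and $\sum\theta\theta^T=(4m-2)\mathbf I$. Put $\lambda=1/(k(4m-2))$ and $a^2=k/(2m)$, so that $\lambda|\Theta|a^2\le1/2$.

Let $\eta>0$ be small. In $\mathbb R^k\times\mathbb R^m$, place a unit mass at each *anchor* $(a\mathbf e_j,0)$. For each $j<l$ and $\theta\in\Theta$, also place mass on the segment

$$\big(a\mathbf e_j+(a+\eta z/a)\mathbf e_l,\ \theta\big),\quad z\in[-3,3],\qquad\text{with density }\ \eta\lambda\big(1+\tfrac12f''_{jl\theta}(z)\big).$$

The functions $f_{jl\theta}$, chosen in Step 3, are $C^2$, supported in $(-3,3)$, and satisfy $|f''_{jl\theta}|\le1$. Each segment has mass $6\eta\lambda$, and $z$ has mean zero on it. For every real $w$, integration by parts gives

$$\int_{-3}^3|w-z|\big(1+\tfrac12f''(z)\big)dz=\psi(w)+f(w).\tag{5}$$

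Here $\psi(w)=\int_{-3}^3|w-z|\,dz\le w^2+9$, with equality for $|w|\le3$.

**Step 2: The optimal cost.** Centroids at the anchors cost $\mathcal O(\eta)$. So, for small $\eta$, an optimal solution has one anchor in each cell. Each centroid is the mean of its cell and thus has the form

$$(a\mathbf e_j,0)+\eta(\beta_j,\mathbf v_j),\qquad\|\beta_j\|+\|\mathbf v_j\|=\mathcal O(1).$$

For centroids of this form, segment $(j,l,\theta)$ is served only by centroids $j$ and $l$. Put

$$w_{jl\theta}=\langle\theta,\mathbf v_j-\mathbf v_l\rangle+a(\beta_{jl}-\beta_{lj}).$$

Expanding the two squared distances shows that the point with parameter $z$ costs

$$a^2+\|\theta\|^2-\eta\big[a(\beta_{jl}+\beta_{lj})+\langle\theta,\mathbf v_j+\mathbf v_l\rangle-z+|w_{jl\theta}-z|\big]+\mathcal O(\eta^2).$$

By (5), the total cost is $C_1\eta+\eta^2G+\mathcal O(\eta^3)$. Here $C_1=6\lambda\binom k2\sum_\theta(a^2+\|\theta\|^2)$ and

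$$G=\sum_j(\|\beta_j\|^2+\|\mathbf v_j\|^2)-6\lambda|\Theta|a\sum_{j<l}(\beta_{jl}+\beta_{lj})-\lambda\sum_{j<l,\,\theta}(\psi+f_{jl\theta})(w_{jl\theta}).$$

With $\bar{\mathbf v}$ the average of the $\mathbf v_j$, the choice of $\lambda$ and $a$ gives

$$\lambda\sum_{j<l,\,\theta}w_{jl\theta}^2\le\sum_j\|\mathbf v_j-\bar{\mathbf v}\|^2+\frac12\sum_{j<l}(\beta_{jl}-\beta_{lj})^2.$$

Write $\beta_{jl}^2+\beta_{lj}^2=\frac12(\beta_{jl}+\beta_{lj})^2+\frac12(\beta_{jl}-\beta_{lj})^2$ and complete the square. We obtain

$$G\ge C_2-\lambda\sum_{j<l,\,\theta}f_{jl\theta}(w_{jl\theta}),\qquad C_2=-\binom k2\big(9\lambda|\Theta|+18(\lambda|\Theta|a)^2\big).\tag{6}$$

Equality holds when $\beta_{jj}=0$, $\beta_{jl}=3\lambda|\Theta|a$ for $j\ne l$, $\bar{\mathbf v}=0$, and all $|w_{jl\theta}|\le3$.

**Step 3: Encoding the graph.** There are $q$ slots $(j,p)$, with $j<k$ and $p\le m$. Give each slot its own copy of the vertex set, and number all the copied vertices $u=1,\dots,qN$. With $B=5(qN)^4$, give $u$ the label

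$$\ell(u)=B^{-4}(u+u^2B+u^3B^2+u^4B^3)\in[0,1].$$

A sum of four labels determines the first four power sums of the $u$'s, and hence their multiset. Since different slots use disjoint copies, a value $\ell_1+\ell_2-\ell_3-\ell_4$ from four given distinct slots determines all four labels. The same holds for $\ell_1+\ell_2$ from two slots.

We designate the following triples as *tests*, each with a set of targets in $[-2,2]$.

| Test | Targets |
|---|---|
| $(j,l,0)$, $j<l$ | $0$ |
| $(j,k,\mathbf e_p)$, $j<k$ | the labels of slot $(j,p)$ |
| $(j,k,\mathbf e_p+\mathbf e_r)$, $j<k$, $p<r$ | $\ell_1+\ell_2$, for adjacent vertices in slots $(j,p),(j,r)$ |
| $(j,l,\mathbf e_p+\mathbf e_r)$, $j<l<k$, $p<r$ | $\ell_1+\ell_2-\ell_3-\ell_4$, for pairwise adjacent vertices in slots $(j,p),(j,r),(l,p),(l,r)$ |

Let $J$ be the number of tests. Put $\omega=B^{-4}/10$, $\chi(x)=(1-x^2)_+^3$ and $\zeta=\omega^2/\|\chi''\|_\infty$. For each test, let

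$$f(w)=\zeta\sum_{\text{targets }b}\chi\big((w-b)/\omega\big),$$

and let $f=0$ for all other triples. The bumps are disjoint, so $0\le f\le\zeta$ and $|f''|\le1$.

Suppose the graph has a $q$-clique. Put its vertices in the slots, let $v_{jp}-v_{kp}$ be the corresponding labels, and translate so that $\bar{\mathbf v}=0$. With $\beta$ as in the equality case of (6), we get $G=C_2-\lambda J\zeta$.

Conversely, suppose all $J$ tests have $f_{jl\theta}(w_{jl\theta})>0$. The first row gives $|a(\beta_{jl}-\beta_{lj})|<\omega$. The second then puts each $v_{jp}-v_{kp}$ within $2\omega$ of a label, which selects a vertex for that slot. In the last two rows, the signed sum of the selected labels differs from a target by less than $10\omega=B^{-4}$, so it equals that target. Every two slots occur together in one of these tests. The selected vertices therefore form a clique.

Hence, if there is no $q$-clique, then always $G\ge C_2-\lambda(J-1)\zeta$.

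**Step 4: Using the learner.** Take $\eta=\zeta^2$, so that the $\mathcal O(\eta^3)$ error is $o(\eta^2\zeta)$. Halve all coordinates and divide by the total mass, which is $k+\mathcal O(\eta)$ and does not depend on the edges. This gives a distribution $\mu$ inside the unit ball. For the linear kernel, its optimal risks in the two cases lie on opposite sides of a computable interval of length $\varepsilon\ge N^{-C_3}$, where $C_3$ is absolute.

With $k-1$ centroids, two anchors share a centroid and cost at least $a^2$ before normalization. Thus

$$\gamma(\mu)\ge\frac{a^2-\mathcal O(\eta)}{4(k+\mathcal O(\eta))}\ge\frac1{9m}$$

for large $N$, so $\mu$ belongs to class (b).

For class (a), shrink $\mu$ by the factor $\rho=\varepsilon/20$. With $u=\|\mathbf x\|^2$, the Gaussian feature map satisfies

$$\|\Phi_{\mathbf x}-(1,\mathbf x,0,\dots)\|^2=2+u-2e^{-u/2}(1+u)\le u^2.$$

The quantity $\sqrt{W_k^*}$ is 1-Lipschitz in the 2-Wasserstein distance between feature distributions. So the Gaussian optimal risk, divided by $\rho^2$, is within $3\rho$ of the linear one. The two cases remain separated by at least $\rho^2\varepsilon/2$.

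In either class the separation is at least $N^{-C_4}$, with $C_4$ absolute. By the same Lipschitz property, sampling to $\mathcal O(\log N)$ bits changes the optimal risks by a negligible fraction of this amount and keeps the distribution in its class.

Run the supposed learner on $n=\lceil N^{5C_4}\rceil$ samples. By Markov's inequality, its risk exceeds the optimum by at most $N^{-C_4}/4$ with probability $1-o(1)$. Project its centroids onto the unit ball, which cannot increase the risk. Then estimate their risk to within $N^{-C_4}/8$ from $\mathcal O(N^{2C_4})$ fresh samples.

This decides $q$-Clique with bounded error in time $\mathcal O(N^{C_5(1+ckm)})$, with $C_5$ absolute. Since $km\le2q$, the exponent is below $c_0q$ when $c$ is small enough and $q_0$ is large enough. This contradicts the randomized ETH. $\square$
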